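# REMOVING CANDIDATE-SET DEPENDENCE FROM BLACK-BOX SELECTIVE PREDICTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selective risk can be certified over exponentially many candidate sets when labels are scored independently of the set. Option-conditioned models lack this structure, and auditing one as a black box takes exponentially many calls. We show that the structure can be imposed without loss. A label-free procedure compiles any selective predictor with $N$ outcomes into a random ranking with a rejection cutoff, using at most $\binom N2$ calls per input. Under any chosen reference law of candidate sets, the ranking has exactly the original outcome distribution. Its worst-case risk and coverage are no worse at every divergence budget for the router, including unrestricted routing, and it is certified without further calls. We also determine the cost of approximate compilation. Losing at most $\varepsilon$ of each outcome's probability takes $\widetilde\Theta(\min\{1/\varepsilon,\sqrt{N/\varepsilon},N^2\})$ calls, and error $\varepsilon$ in total variation takes $\widetilde\Theta(\min\{N/\sqrt\varepsilon,N^2\})$. None of these bounds depends on the number of candidate sets or assumes any consistency of the model.

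## 1 INTRODUCTION

A router that chooses candidate labels after seeing an image can steer a classifier toward its errors. Anonymous (2027) controls this effect by replaying each labeled image under every registered candidate mechanism. For set-independent scores, a closure property extends that certificate to all $2^{60}$ sets between a top-4 and a top-64 shortlist. That work observes that the closure generally fails for generative models, which read the options jointly.

This suggests a trade-off between the accuracy gained by comparing options and the ability to certify. We prove that the only price is in model calls. For each image, we query the model on a few candidate sets and output one random ranking of the labels and the reject option. Every later request is answered from this ranking. For a top-64 shortlist, at most 2,080 calls preserve the reference accuracy and coverage exactly, whatever the model does on the other sets.

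Our main result determines, up to logarithms, the number of calls needed at every tolerance (Theorem 2). Estimating the outcome distribution from $n$ calls has error of order $n^{-1/2}$. The optimal compiler loses only about $1/n$ per outcome, about $N/n^2$ once $n$ exceeds $N$, and nothing once $n$ reaches $\binom N2$. Lossless compilation also gives the router no new power (Theorem 3), and the resulting certificate is at least as tight as exhaustive replay of the original model (Corollary 4).

## 2 BLACK-BOX RULES AND COMPILATION

Let $(X,Y)\sim P$ with labels in a catalog $\mathcal V$. The *outcomes* are $\Omega=\mathcal V\cup\{\bot\}$, where $\bot$ means rejection, and $N=|\Omega|$. Fix an image, which we omit from the notation. It has a finite set $\mathcal Z$ of registered *requests*. Request $z$ has a candidate set $C_z$ and a *menu* $M_z=C_z\cup\{\bot\}$. Different requests may share a menu, so option order and prompt wording may also vary. Labels in no menu can be dropped from $\Omega$.

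A *reference law* $D$ gives each request a positive weight and describes nominal use. We take the weights to be rational, so that there are countably many instances and no measurability questions arise. A *rule* is any map $g$ with $g(z)\in M_z$. Its outcome distribution is

$$q_o(g)=D\{z:g(z)=o\},\qquad o\in\Omega. \tag{1}$$

The frozen model and its gate form an unknown rule $f$, and one *call* reveals one value $f(z)$. For a randomized model, we fix its seed. A *ranking* $\sigma$ is a total order on $\Omega$, identified with the rule that picks the top element of each menu. Equivalently, it is a set-independent score with a rejection threshold.

A *compiler* is a randomized algorithm that knows the menus and $D$, calls $f$, and outputs a ranking. It never sees $Y$. Its *deficit* and *total-variation bias* on $f$ are

$$\max_o\,[q_o(f)-\mathbb E q_o(\sigma)]\qquad\text{and}\qquad \tfrac12\|q(f)-\mathbb E q(\sigma)\|_1 . \tag{2}$$

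Deficit $\varepsilon$ implies that, for every label distribution, the reference probability of a correct acceptance falls by at most $\varepsilon$ and that of an accepted error rises by at most $2\varepsilon$. Total variation controls every loss with values in $[0,1]$.

A compiler is *lossless* if its deficit is zero for every $f$. It is *conservative* if, almost surely, $\sigma$ outputs only $\bot$ and labels that $f$ outputs somewhere on $\mathcal Z$, and $\sigma$ agrees with $f$ whenever $f$ is constant. Lossless compilers are conservative because $D$ is positive.

**Proposition 1 (Uncompiled models need exponential replay).** *Let the requests be all sets $C^-\subseteq C\subseteq C^+$, where $C^-\ne\varnothing$ and $|C^+\setminus C^-|=m\ge1$. Suppose a black-box audit passes with probability at most $\delta$ whenever some router has selective risk above $\alpha<1$. If it passes always-correct models with probability at least $\beta$, it makes at least $(\beta-\delta)(2^m-1)$ calls in the worst case.*

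A single unqueried set can hide an error on every image. Appendices A and B contain all proofs.

## 3 THE COST OF COMPILATION AND A DOMINANCE PRINCIPLE

Let $Q(N,\varepsilon)$ be the least worst-case number of calls that achieves deficit at most $\varepsilon$ for all request families, reference laws, and rules with $N$ outcomes. Define $Q_{\rm TV}(N,\varepsilon)$ in the same way for total-variation bias.

**Theorem 2 (The call complexity of set independence).** *For every $N\ge2$,*

$$\lfloor (N-1)^2/4\rfloor\le Q(N,0)\le\tbinom N2. \tag{3}$$

*For $N\ge17$ and $0<\varepsilon\le2^{-11}$, put $\Lambda=\min\{1/\varepsilon,\sqrt{N/\varepsilon},N^2\}$ and $\Lambda'=\min\{N/\sqrt\varepsilon,N^2\}$. For absolute constants $c,C>0$,*

$$c\Lambda\le Q(N,\varepsilon)\le C\Lambda\log^{18}\Lambda,\qquad c\Lambda'\le Q_{\rm TV}(N,\varepsilon)\le C\Lambda'\log^{18}\Lambda'. \tag{4}$$

*All upper bounds are attained by conservative compilers.*

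**Why one reference law suffices.** A router selects request $z$ with probability $D(z)w(z)$, where the density $w$ may depend on the image and on the compiled ranking. For a convex $\varphi:[0,\infty)\to(-\infty,\infty]$, the router has *budget* $(\varphi,r)$ if $\sum_zD(z)\varphi(w(z))\le r$ always. This includes Kullback–Leibler balls, bounded density ratios, and unrestricted routing ($\varphi=0$).

**Theorem 3 (Compilation is dominant at every routing budget).** *Compile each image losslessly. Every joint law of image, label, and outcome that a router produces from the compiled system is also produced from the original system by a router with the same budget. Hence, at every budget, worst-router selective risk does not increase and worst-router coverage does not decrease. If the compiler has total-variation bias $\varepsilon$ and $w\le\Gamma$, the two joint laws can be matched within $\Gamma\varepsilon$ in total variation.*

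The theorem holds for stochastic labels, and also when both routers see the label. Gate synchronization (Anonymous, 2027, Theorem 3) is dominant under unrestricted routing but may reduce coverage under a known router. Lossless compilation keeps reference coverage and reference risk exactly.

### 3.1 One ranking certifies a candidate-set interval

For a rule $g$ and label $y$, let $E_g$ indicate that some request has $g(z)\notin\{y,\bot\}$. Let $S_g$ indicate that every request has $g(z)=y$. We use two results of Anonymous (2027, Theorem 2 and Section 4.2):

- Every router has selective risk at most $B(g)=\mathbb E E_g/(\mathbb E E_g+\mathbb E S_g)$, with $0/0=0$.
- If i.i.d. labeled images give $k$ occurrences of $E_g$ and $k'$ of $S_g$, then $\mathrm{Beta}^{-1}(1-\delta;k+1,k')$ bounds $B(g)$ with confidence $1-\delta$. The bound is taken to be one when $k'=0$.

**Corollary 4 (Closure for arbitrary models).** *Apply a conservative compiler to each image with an independent seed. Then $E_\sigma\le E_f$ and $S_\sigma\ge S_f$ almost surely. The binomial certificate for the compiled system is valid for all routers and is never larger than the one obtained by replaying $f$ on every request. If the requests form a union of intervals, it takes no further calls and $O(N)$ time per interval and image.*

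Conservativeness alone costs one call: rank one observed answer first and $\bot$ next. That system rejects whenever the answer is missing from the menu. The content of Theorem 2 is that reference performance can be kept as well.

## 4 THREE COMPILERS

For $U\subseteq\Omega$, write $F(U)=D\{z:M_z\cap U\ne\varnothing\}$ and $\xi(U)=\sum_{o\in U}\xi_o$. Vector inequalities are coordinatewise. The following fact is classical (Dempster, 1967; Edmonds, 1970).

**Lemma 5 (Known rules reduce to rankings).** *If $\xi(U)\le F(U)$ for all $U$, some random ranking has $\mathbb E q(\sigma)\ge\xi$. In particular, for every rule $g$, some random ranking has $\mathbb E q(\sigma)=q(g)$.*

Applying the lemma to $f$ requires $q(f)$, which depends on every request. An unbiased estimate of $q(f)$ may violate the inequalities, and repairing it introduces bias. Our compilers construct a *known* random rule with the right expected outcome distribution.

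### 4.1 A lossless compiler

**Algorithm 1: Elimination**

1. For each request $z$, initialize a reduced menu $R_z=M_z$ and a redirection map $\psi_z:M_z\to R_z$ equal to the identity.
2. If every $R_z$ is a singleton, go to step 4. Otherwise draw $Z$ from $D$ conditioned on $|R_Z|\ge2$, call $f$, and set $K=R_Z$ and $b=\psi_Z(f(Z))$.
3. For every $z$ with $b\in R_z$, delete $K\setminus\{b\}$ from $R_z$ and change each value of $\psi_z$ that lies in $K$ to $b$. Return to step 2.
4. Let $g(z)$ be the remaining element of $R_z$, and apply Lemma 5 to $g$.

**Theorem 6 (Exact compilation).** *Algorithm 1 is lossless and makes at most $\binom N2$ calls on every run.*

One request overrides another exactly when each one's answer lies in the other's reduced menu. This relation is symmetric, so the transfers cancel in expectation. Each call also separates a pair of outcomes permanently.

### 4.2 A catalog-free compiler

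**Theorem 7 (Efficient compilation).** *For $0<\varepsilon\le1/2$, a conservative compiler achieves deficit $\varepsilon$ with $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ calls. It needs only a sampler for $D$ and runs in time polynomial in $N$ and $1/\varepsilon$.*

The compiler repeatedly moves halfway from its current ranking toward the model. Stopping halfway leaves slack in each inequality of Lemma 5, in proportion to the variance of the noise that threatens it.

### 4.3 Adaptive calls give a quadratic rate

**Theorem 8 (Adaptive compilation).** *For $0<\varepsilon\le1/N$, a conservative compiler achieves deficit $\varepsilon$ with $O(\sqrt{N/\varepsilon}\,\log^{18}(1/\varepsilon))$ calls.*

Each observed disagreement with the current rule asks for a transfer of probability between two outcomes. We carry out these transfers on other requests, drawn without calling the model. A counting argument shows that suitable requests exist unless the observed answers make the model much more predictable. An entropy bound limits how often that can happen.

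## 5 LOWER BOUNDS

Take $r$ disjoint blocks, each with $d$ left and $d$ right labels. The requests are the left–right pairs within a block, and $D$ is uniform. The model picks the left label except on one hidden pair per block.

**Proposition 9 (Hidden reversals).** *Let $d\ge8$ and $2rd\le N-1$. Any compiler making at most $rd^2/8$ calls has, on some such model, total-variation bias at least $1/(2d^2)$ and deficit at least $1/(2rd^3)$. For every $N$, lossless compilation requires at least $\lfloor(N-1)^2/4\rfloor$ calls.*

The deficit occurs at a label rather than at $\bot$, so the bound applies even when only accuracy must be preserved. Varying $r$ and $d$ gives all regimes of Theorem 2.

## 6 RELATED WORK

**Candidate-set shift.** The routing model, envelope, and binomial audit are due to Anonymous (2027). Rajput et al. (2026) test a hosted model for option-set dependence. Huang et al. (2026) remove dependence on the order of a fixed option set. We remove dependence on the set itself, with a guarantee on the outcome distribution.

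**Rankings from choices.** Lemma 5 also underlies reduced-form auctions (Border, 1991) and marginal stochastic choice (Azrieli & Rehbeck, 2022), where the outcome distribution is given. The closest query result is that of Ailon & Mohri (2008): QuickSort preserves the expected bipartite loss of any tournament with $O(N\log N)$ expected comparisons. In our terms, this is lossless compilation for the uniform law on all pairs, without rejection. Theorem 2 covers arbitrary menus and laws. Searching for acyclic orientations (Aigner et al., 1995) and generalized sorting (Daliri & Mackey, 2026) assume that the answers come from an order. Our exact lower bound uses the standard complete bipartite example from the first of these problems.

**Exact sampling and proof tools.** Bernoulli factories give exact black-box reductions in mechanism design (Dughmi et al., 2017). Paes Leme & Niazadeh (2026) round an unknown point of a polytope exactly, at a cost that grows as the point approaches the boundary. Our access to individual requests permits a bound that also holds on the boundary. The proof of Theorem 8 borrows the entropy argument of the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012) and the idea of counting orientations by degree sequences (Manber & Tompa, 1984).

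## 7 LIMITATIONS AND CONCLUSION

Calls are spent on every image, and we report no experiments. Theorems 6 and 8 bound calls but not running time. Theorem 8 uses a minimax argument, and its logarithmic exponent is not optimized. Outcome probabilities are preserved on average over the compiler's seed, for one reference law. Preserving several laws at once is impossible in general: no random ranking reproduces a cyclic choice on each of three pairs.

Within this scope, set independence is not a restriction on selective predictors. Any model can be replaced by a ranking with the same reference behavior, no greater exposure to routing, and a certificate for every registered candidate set. Theorem 2 gives the cost of that replacement.

## REFERENCES

M. Aigner, E. Triesch, and Z. Tuza. Searching for acyclic orientations of graphs. *Discrete Mathematics*, 1995.

N. Ailon and M. Mohri. An efficient reduction of ranking to classification. In *COLT*, 2008. arXiv:0710.2889.

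Anonymous. Router-uniform selective prediction under candidate-set shift. Submitted to *ICLR*, 2027.

Y. Azrieli and J. Rehbeck. Marginal stochastic choice. Preprint, 2022.

K. C. Border. Implementation of reduced form auctions: A geometric approach. *Econometrica*, 1991.

M. Daliri and L. Mackey. Optimal generalized sorting. arXiv:2612.06291, 2026.

A. P. Dempster. Upper and lower probabilities induced by a multivalued mapping. *Annals of Mathematical Statistics*, 1967.

S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. In *STOC*, 2017.

J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

J. Huang, Y. L. Teng, Y. Deng, and B. An. Consider, then choose: Order-invariant decisions in System One models. arXiv:2610.18233, 2026.

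U. Manber and M. Tompa. The effect of number of Hamiltonian paths on the complexity of a vertex-coloring problem. *SIAM Journal on Computing*, 1984.

A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

R. Paes Leme and R. Niazadeh. Combinatorial Bernoulli factories with polynomially many coins. arXiv:2611.17223, 2026.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

D. Rajput, N. Chauhan, and S. Kosaraju. Does a hosted decision model respect irrelevant alternatives? A pre-registered test of option-set dependence in Jev. arXiv:2610.16655, 2026.

## A PROOFS

Logarithms are natural unless marked, and $\mathbf e_o$ is the unit vector at outcome $o$.

### A.1 Proof of Proposition 1

Let $Y\equiv y\in C^-$ and $f_0\equiv y$. Choose $C$ uniformly from the $2^m-1$ requests other than $C^-$. Let $f_C$ return a wrong label on $C$ at every image and agree with $f_0$ elsewhere. The router that always selects $C$ has risk one, so $f_C$ passes with probability at most $\delta$. Runs on $f_0$ and $f_C$ with the same randomness agree unless the first calls $C$. With $Q$ calls, this has probability at most $Q/(2^m-1)$. Thus $\beta\le\delta+Q/(2^m-1)$. □

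### A.2 Proof of Theorem 2

Theorem 6 and Proposition 9 give (3). For the upper bound on $Q$, use Theorem 7, 8, or 6 according to which term attains $\Lambda$. In the first two cases $\log(1/\varepsilon)\le2\log\Lambda$, and in the second $\varepsilon\le1/N$. Total-variation bias is at most $N$ times the deficit. Theorem 8 at tolerance $\varepsilon/N$ and Theorem 6 therefore bound $Q_{\rm TV}$.

For the lower bound on $Q$, set

$$s=\min\Big\{\frac{N-1}2,\frac1{256\varepsilon}\Big\},\qquad d=\Big\lfloor\min\Big\{s,\frac1{2\sqrt{s\varepsilon}}\Big\}\Big\rfloor,\qquad r=\lfloor s/d\rfloor .$$

Then $d\ge8$, $s/2\le rd\le s$, and $1/(2rd^3)\ge2\varepsilon$. Proposition 9 gives

$$Q>\frac{rd^2}8\ge\frac1{32}\min\Big\{s^2,\frac12\sqrt{s/\varepsilon}\Big\}\ge c\Lambda.$$

For $Q_{\rm TV}$, take $s=(N-1)/2$, $d=\lfloor\min\{s,1/(2\sqrt\varepsilon)\}\rfloor$, and $r=\lfloor s/d\rfloor$. Then $d\ge8$, $1/(2d^2)\ge2\varepsilon$, and $rd^2/8\ge c\Lambda'$. □

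### A.3 Proof of Theorem 3

Fix the image, and also the label if the router sees it. Draw $Z\sim D$ independently of $\sigma$. Put $O=\sigma(Z)$ and $V=w_\sigma(Z)$, where $w_\sigma$ is the router's density. The routed outcome law is $o\mapsto\mathbb E[V\mathbf 1\{O=o\}]$.

Couple $O$ with $O'\sim q(f)$ so that $\Pr(O\ne O')$ is the total-variation bias. Define

$$w'(z)=\mathbb E[V\mid O'=f(z)].$$

Then $\sum_zD(z)w'(z)=\mathbb EV=1$, and Jensen's inequality gives $\sum_zD(z)\varphi(w'(z))\le\mathbb E\varphi(V)\le r$. Against $f$, the router $w'$ has outcome law $o\mapsto\mathbb E[V\mathbf 1\{O'=o\}]$. The two laws differ by at most $\mathbb E[V\mathbf 1\{O\ne O'\}]$ in total variation. This is zero in the lossless case and at most $\Gamma\varepsilon$ in the other. Integrate over $(X,Y)$. □

### A.4 Proof of Corollary 4

A wrong label output by $\sigma$ is also output by $f$, so $E_\sigma\le E_f$. If $f\equiv y$ then $\sigma\equiv y$, so $S_\sigma\ge S_f$. Images augmented with their seeds are i.i.d., so the cited audit applies. Its bound is nondecreasing in $k$ and nonincreasing in $k'$.

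On an interval $[C^-,C^+]$, let $o^-$ be the top element of $C^-\cup\{\bot\}$. The outputs of $\sigma$ are exactly $o^-$ and the labels $a\in C^+$ ranked above it, each of which wins in $C^-\cup\{a\}$. This list determines both indicators. □

### A.5 Proof of Lemma 5

If no mixture dominates $\xi$, separation gives $u\ge0$ with $\langle u,\xi\rangle>\langle u,q(\sigma)\rangle$ for all $\sigma$. The ranking by decreasing $u$ contradicts this, since

$$\langle u,q(\sigma)\rangle=\int_0^\infty F(\{u>t\})\,dt\ge\int_0^\infty\xi(\{u>t\})\,dt=\langle u,\xi\rangle .$$

The vector $q(g)$ satisfies the hypothesis, and domination between probability vectors is equality. □

### A.6 Proof of Theorem 6

Fix the state before a call, and let $\tilde f(z)=\psi_z(f(z))\in R_z$. Requests with singleton reduced menus do not change. Let $Z'$ be an independent copy of $Z$, and consider the event

$$\mathcal E=\{\tilde f(Z)\in R_{Z'},\ \tilde f(Z')\in R_Z\}.$$

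The updated value at $Z'$ is $\tilde f(Z)$ on $\mathcal E$ and $\tilde f(Z')$ otherwise. The expected change of $q(\tilde f)$ is therefore proportional to $\mathbb E[(\mathbf e_{\tilde f(Z)}-\mathbf e_{\tilde f(Z')})\mathbf 1_{\mathcal E}]$. Exchanging $Z$ and $Z'$ preserves $\mathcal E$ and changes the sign, so this is zero. Thus $q(\tilde f)$ is a martingale starting at $q(f)$.

Take any $a\in K\setminus\{b\}$. Before step 3, some reduced menu contains both $a$ and $b$. Afterwards none does, and menus never grow. There are therefore at most $\binom N2$ calls. At termination $\tilde f=g$, so bounded optional stopping gives $\mathbb Eq(g)=q(f)$. □

### A.7 Proof of Theorem 7

We obtain deficit $4\varepsilon$, which suffices after rescaling.

**Reducing the catalog.** Call $f$ on $k=\lceil1/\varepsilon\rceil$ draws from $D$, and let $W$ be the set of answers. If $W=\{o\}$, rank $o$ first and, if $o\ne\bot$, rank $\bot$ second. This has no deficit at $o$. Otherwise restrict all menus to $W\cup\{\bot\}$, which has $N'\le k+1$ elements, and replace other answers of $f$ by $\bot$. Discarded labels are ranked last. In both cases the result is conservative.

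The event $o\notin W$ contributes at most $q_o(f)(1-q_o(f))^k\le\varepsilon$ to the deficit at $o$. It remains to achieve deficit $3\varepsilon$ on the restricted instance.

**Reducing the reference law.** Replace $D$ by the empirical law of $\lceil\varepsilon^{-2}\log(2N'\cdot N'!)\rceil$ fresh draws, which costs no calls. This preserves $q(f)$ in expectation. By Hoeffding's maximal inequality, the expected largest change in $q_o(\sigma)$ over all $(o,\sigma)$ is at most $\varepsilon$. It remains to achieve deficit $2\varepsilon$ for an explicit $D$ of polynomial size.

**Half steps.** Given a ranking $h$, draw $n=\lceil(1+\log(2N'))/\varepsilon\rceil$ requests and form

$$\xi=q(h)+\frac1{2n}\sum_{i=1}^n(\mathbf e_{f(Z_i)}-\mathbf e_{h(Z_i)}),\qquad\mathbb E\xi=\frac{q(h)+q(f)}2 .$$

Let $\tau\ge0$ be least such that $\xi(U)-\tau|U|\le F(U)$ for all $U$. By Lemma 5, sample a ranking $h'$ with $\mathbb E[q(h')\mid\xi]\ge\xi-\tau\mathbf 1$.

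Let $\pi=F(U)-q(h)(U)$. This is the probability that the menu meets $U$ while $h$ answers outside $U$. Hence $\xi(U)-F(U)\le B/(2n)-\pi$ with $B\sim\mathrm{Binomial}(n,\pi)$. Since $\mathbb Ee^B\le e^{2n\pi}$,

$$\Pr(\tau>t)\le\min\Big\{1,\sum_{U\ne\varnothing}e^{-2nt|U|}\Big\}\le\min\{1,2N'e^{-2nt}\}.$$

Integration gives $\mathbb E\tau\le(1+\log(2N'))/(2n)\le\varepsilon/2$. The vector $\Delta=q(f)-\mathbb Eq(h)$ thus satisfies $\Delta'\le\Delta/2+(\varepsilon/2)\mathbf 1$. After $\lceil\log_2(1/\varepsilon)\rceil$ steps, $\Delta\le2\varepsilon\mathbf 1$.

Linear optimization over $\mathrm{conv}\{q(\sigma)\}$ is sorting. The equivalence of optimization and separation, with constructive Carathéodory decomposition, therefore computes $\tau$ and the mixture in polynomial time (Grötschel et al., 1988, Chapter 6). □

### A.8 Proof of Proposition 9

Choose the hidden pairs $(u^*,v^*)$ independently and uniformly. Let $U$ contain, from each block, $v^*$ and all left labels except $u^*$. Then $|U|=rd$, and $f$ answers in $U$ whenever the menu meets $U$. Call a request *missed* if its menu meets $U$ but $\sigma$ answers outside $U$. The gap $q(f)(U)-q(\sigma)(U)$ is the fraction of missed requests.

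Fix a block, the seed, and the other hidden pairs. Consider the run in which this block has no reversal, and let it call $k$ distinct requests of the block. The true run agrees with it until the hidden pair is called. It therefore makes at least $k/2$ calls in the block on average.

Suppose the hidden pair is not among these $k$, so both runs output the same $\sigma$. If $\sigma$ always picks left in the block, it misses $(u^*,v^*)$. Otherwise its first deviating request $(u,v)$ is missed unless $u=u^*$ or $v=v^*$. The block thus has no miss with probability at most $(k+2d)/d^2$.

With $Q\le rd^2/8$ calls in total, the expected number of blocks with a miss is at least $r-2Q/d^2-2r/d\ge r/2$. Some fixed $f$ therefore has expected gap at least $1/(2d^2)$. Some label in $U$ carries a $1/(rd)$ share of it.

For the lossless bound, use one block with sides $\lfloor(N-1)/2\rfloor$ and $\lceil(N-1)/2\rceil$. Without a reversal, a lossless compiler must always pick left. If it has fewer calls than requests, some pair is uncalled with positive probability. Reversing that pair gives a positive expected gap. □

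## B PROOF OF THEOREM 8

Put $L=\log(1/\varepsilon)$ and fix

$$\eta=(\varepsilon/10)^3,\qquad G=\lfloor\log_2N\rfloor+1,\qquad n=\lceil C_0\sqrt{N/\varepsilon}\,L^5\rceil,\qquad\tau=\frac{144NG^4}{n^2}.$$

The absolute constant $C_0$ is large. Since $N\le1/\varepsilon$, we may assume $n\ge51NG^2$.

Fix a known rule $h$. A *pair* $(z,a)$ with $a\in M_z$ has *tail* $h(z)$, *head* $a$, and vector $v(z,a)=\mathbf e_a-\mathbf e_{h(z)}$. We maintain a known set $\mathcal L$ of *pending* pairs, and define

$$p_f(\mathcal L)=D\{z:(z,f(z))\in\mathcal L\},\qquad r_f(\mathcal L)=\sum_{z:(z,f(z))\in\mathcal L}D(z)\,v(z,f(z)).$$

Note that $r_f(\mathcal L)\le p_f(\mathcal L)\mathbf 1$. Initially all pairs are pending, so $r_f=q(f)-q(h)$.

### B.1 One round

A round uses a distribution $\mu$ over rules; Appendix B.4 removes this input. Let $O_z=f(z)$ if $(z,f(z))$ is pending, and $O_z=*$ otherwise. Under $f\sim\mu$, let $\lambda_z=\Pr(O_z\ne*)$ and let $\kappa_z$ be the law of $O_z$ given $O_z\ne*$. With $H$ denoting entropy, put

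$$p=\sum_zD(z)\lambda_z,\qquad\Psi=\sum_zD(z)H(O_z).$$

The round outputs a rule $g$ and a set $\mathcal L'\subseteq\mathcal L$. If $p\le\eta$, it returns $h$ and $\mathcal L$. Otherwise it takes five steps.

1. **Select requests.** Choose $\lambda\in[\eta,1]$ maximizing $\lambda D(\mathcal T)$, where $\mathcal T=\{z:\lambda_z\ge\lambda\}$. Since $p=\int_0^1D\{z:\lambda_z\ge s\}\,ds$,
$$\lambda D(\mathcal T)\ge\frac{p-\eta}{\log(1/\eta)}. \tag{5}$$
Define a law on pairs by $\nu(z,a)=D(z\mid\mathcal T)\kappa_z(a)$.

2. **Select outcomes.** Sort the outcomes by decreasing probability of being the tail under $\nu$, and group the positions $[2^j,2^{j+1})$ for $0\le j<G$. Group $j$ has at most $2^j$ outcomes, each of probability at most $2^{-j}$. Do the same for heads. Choose a tail group and a head group whose set $\mathcal B$ of pairs has $\gamma=\nu(\mathcal B)\ge G^{-2}$. Let $N_1,N_2\le N$ be their values of $2^j$. Set $\vartheta=\lambda/18$ and $\theta_0=144N_1N_2G^4/n^2\le1/18$.

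3. **Sample.** Independently for $i\le n$, draw $Z_i\sim D(\cdot\mid\mathcal T)$, call $f(Z_i)$, and draw a *ghost* pair $W_i'\sim\nu$ and uniforms $u_i,u_i'\in[0,1]$. Index $i$ is *real* if $(Z_i,f(Z_i))$ is pending and $u_i\le\vartheta/\lambda_{Z_i}$. It is *dummy* if it is not real and $u_i'\le\theta_0$. Real and dummy indices are *marked*. Set $W_i=(Z_i,f(Z_i))$ for real $i$, and $W_i=W_i'$ otherwise.

4. **Exchange.** Let $\mathcal P=\{i:W_i\in\mathcal B\}$, and let $A$ be its marked subset. The *signature* of a subset of $\mathcal P$ consists of its multiset of tails and its multiset of heads. Let $A^*$ be the lexicographically first subset of $\mathcal P$ with the signature of $A$. Put $I=A\setminus A^*$, and let $I_{\rm re}$ be its real indices. Let $J$ contain the indices of $A^*\setminus A$ whose head is among $f(Z_1),\dots,f(Z_n)$.

5. **Extend to all requests.** Draw $k$ uniformly from $\{1,\dots,n\}$. For each $z\in\mathcal T$, draw $a_z\sim\kappa_z$ and recompute steps 3–4 with only $W_k'$ replaced by $(z,a_z)$. Set $g(z)=a_z$ if this puts $k$ in $J$. Set $g=h$ elsewhere. Similarly, for each pending $(z,a)$ with $z\in\mathcal T$, recompute with only $(Z_k,f(Z_k))$ replaced by $(z,a)$. Form $\mathcal L'$ by deleting the pairs for which this puts $k$ in $I_{\rm re}$.

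The round makes at most $n$ calls, since step 5 needs none. Every output of $g$ is an output of $h$ or of $f$.

### B.2 The round is nearly unbiased

**Lemma 10.** *For every $\mu$ and every fixed $f$,*

$$\mathbb E[q(g)-q(h)]\ge r_f(\mathcal L)-\mathbb Er_f(\mathcal L')-\tau\mathbf 1 .$$

*Proof.* The case $p\le\eta$ is immediate. Otherwise, averaging either replacement in step 5 over $z\sim D(\cdot\mid\mathcal T)$, with $a=f(z)$ in the second, redraws one sample from its own law. Writing $\zeta=D(\mathcal T)/n$, we obtain

$$\begin{aligned}\mathbb E[q(g)-q(h)]&=\zeta\,\mathbb E\textstyle\sum_{j\in J}v(W_j),\\ r_f(\mathcal L)-\mathbb Er_f(\mathcal L')&=\zeta\,\mathbb E\textstyle\sum_{i\in I_{\rm re}}v(W_i),\\ p_f(\mathcal L)-\mathbb Ep_f(\mathcal L')&=\zeta\,\mathbb E|I_{\rm re}|.\end{aligned} \tag{6}$$

The first line uses the fact that indices in $J$ are unmarked, so $W_j=W_j'$.

The sets $I$ and $A^*\setminus A$ have the same signature. As multisets, the heads of $J$ therefore include those of $I_{\rm re}$, and the tails of $J$ are included in those of $I$. At outcome $o$, the sum $\sum_Jv$ thus falls short of $\sum_{I_{\rm re}}v$ by at most the number of dummy indices in $\mathcal P$ with tail $o$. This number has expectation at most $n\theta_0/N_1$, and $\zeta n\theta_0/N_1\le\tau$. □

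### B.3 The round removes pending mass or entropy

Let $p'$ and $\Psi'$ be computed from $\mathcal L'$ and the posterior after the round.

**Lemma 11.** *If $f\sim\mu$, then*

$$(p+\Psi)-\mathbb E(p'+\Psi')\ge\frac{p-\eta}{72\,G^2\log n\,\log(1/\eta)} .$$

*Proof.* Assume $p>\eta$, since otherwise the right side is nonpositive and the left side is zero. The count $|I_{\rm re}|$ depends only on the observations $\omega_i=(Z_i,O_{Z_i})$ and on independent auxiliary draws. Let $\mathbb E_0$ denote expectation when the $\omega_i$ are made independent with the same marginals.

**Counting under independence.** Under $\mathbb E_0$, index $i$ is real with pair $(z,a)$ with probability $\vartheta\nu(z,a)$. The $W_i$ are therefore i.i.d. from $\nu$ and independent of the types (real, dummy, or unmarked). Each index is marked independently with probability $\theta=\vartheta+(1-\vartheta)\theta_0\in[\theta_0,1/9]$.

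Condition on the $W_i$. There are at most $\binom{N_1+t-1}t\binom{N_2+t-1}t$ signatures of size $t$. For each, at most $\binom tj n^j$ sets $A$ have $|A\setminus A^*|=j$. The sum of $n^{-|A\setminus A^*|}$ over that signature is thus at most $2^t$. Hence

$$\mathbb E_0[n^{-|I|}\mid W]\le(1-\theta)^{|\mathcal P|}\sum_{t\ge0}\binom{N_1+t-1}t\binom{N_2+t-1}t\Big(\frac{2\theta}{1-\theta}\Big)^t. \tag{7}$$

Put $x_j=\min\{1/2,\gamma n\theta/(8N_j)\}$ for $j=1,2$. We claim that $x_1x_2\ge9\theta/4\ge2\theta/(1-\theta)$. If both $x_j$ equal $1/2$, use $\theta\le1/9$. If exactly one does, use $\gamma n\ge36N$. If neither does, use $\theta\ge\theta_0\ge144N_1N_2/(\gamma n)^2$.

The series in (7) is consequently at most

$$(1-x_1)^{-N_1}(1-x_2)^{-N_2}\le e^{2N_1x_1+2N_2x_2}\le e^{\gamma n\theta/2}.$$

Since $|\mathcal P|\sim\mathrm{Binomial}(n,\gamma)$, we have $\mathbb E_0(1-\theta)^{|\mathcal P|}\le e^{-\gamma n\theta}$. It follows that $\mathbb E_0n^{-|I|}\le e^{-\gamma n\theta/2}$.

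The $W_i$ and the marks determine $I$. Given them, marked indices are real independently with probability $\rho=\vartheta/\theta$. By Jensen's inequality,

$$\mathbb E_0e^{-|I_{\rm re}|}\le\mathbb E_0e^{-\rho|I|/2}\le\big(\mathbb E_0n^{-|I|}\big)^{\rho/(2\log n)}\le\exp\Big(-\frac{\gamma n\lambda}{72\log n}\Big). \tag{8}$$

**The cost of dependence.** Let $\mathrm{KL}$ be the relative entropy of the true law of $(\omega_1,\dots,\omega_n)$ from the product of its marginals. The variational inequality $\mathbb EV+\mathrm{KL}\ge-\log\mathbb E_0e^{-V}$ and (8) give

$$\mathbb E|I_{\rm re}|+\mathrm{KL}\ge\frac{\gamma n\lambda}{72\log n}. \tag{9}$$

Because $Z_i$ is independent of $(f,\omega_{<i})$, the chain rule gives

$$\mathrm{KL}=\sum_{i\le n}\sum_zD(z\mid\mathcal T)\,[H(O_z)-H(O_z\mid\omega_{<i})].$$

Let $\mathcal H$ be the full record of the round, and define $O_z'$ from $\mathcal L'$. Since $\mathcal L'\subseteq\mathcal L$, the variable $O_z'$ is a function of $O_z$ and $\mathcal H$. Each bracket is therefore at most $H(O_z)-H(O_z'\mid\mathcal H)$. This difference is nonnegative for every request, including those outside $\mathcal T$. Thus $\zeta\,\mathrm{KL}\le\Psi-\mathbb E\Psi'$.

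By (6) and the tower property, $\zeta\,\mathbb E|I_{\rm re}|=p-\mathbb Ep'$. Multiply (9) by $\zeta$ and use (5) and $\gamma\ge G^{-2}$. □

### B.4 Iterating and removing the prior

Put $\ell=\log(e^2N/\eta)$ and $\Phi=p+\Psi$. We have

$$H(O_z)\le\lambda_z\log(eN/\lambda_z)\le\lambda_z\log(eN/\eta)+\eta,$$

so $\Phi\le\ell p+\eta$ and $p-\eta\ge(\Phi-2\ell\eta)/\ell$. With $1/c_1=72G^2\ell\log n\log(1/\eta)$, Lemma 11 becomes

$$\mathbb E\Phi'-2\ell\eta\le(1-c_1)(\Phi-2\ell\eta).$$

Start with all pairs pending and run $T=\lceil c_1^{-1}\log(1/\eta)\rceil$ rounds. Keep $h$ fixed and update $\mu$ to the posterior after each round. If the answers have prior probability zero, the remaining rounds return $h$ and leave $\mathcal L$ unchanged. Under the prior, the expected final pending mass is at most $3\ell\eta\le\varepsilon/8$. Since $T=O(L^6\log C_0)$ and $\tau=O(\varepsilon L^{-6}C_0^{-2})$, a large $C_0$ ensures $T\tau\le\varepsilon/4$.

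Let $h'$ be a uniform choice among the $T$ output rules, and let $\mathcal L_T$ be the final pending set. Summing Lemma 10 gives, for **every** fixed $f$ and every prior,

$$T\,[\mathbb Eq(h')-q(h)]\ge q(f)-q(h)-\big(\mathbb Ep_f(\mathcal L_T)+\varepsilon/4\big)\mathbf 1. \tag{10}$$

Each prior thus defines a procedure and a vector $(\mathbb Ep_f(\mathcal L_T))_f$, indexed by the finitely many rules. Some convex combination of these vectors has all coordinates below $\varepsilon/4$. Otherwise, separation would give a prior under which every vector has mean at least $\varepsilon/4$. This contradicts the bound $\varepsilon/8$ for that prior's own procedure.

Run the corresponding mixture of procedures. It makes at most $nT$ calls and still satisfies (10). For every $f$,

$$q(f)-\mathbb Eq(h')\le\Big(1-\frac1T\Big)\big(q(f)-q(h)\big)+\frac{\varepsilon}{2T}\mathbf 1. \tag{11}$$

### B.5 The compiler

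While some menu contains no observed answer, call $f$ on its request. Each call reveals a new outcome, so this takes at most $N$ calls. Let the initial $h$ pick an observed answer from each menu.

Apply (11) $\lceil T\log(2/\varepsilon)\rceil$ times, replacing $h$ by $h'$ each time. The final rule satisfies $q(f)-\mathbb Eq(h)\le\varepsilon\mathbf 1$. Convert it to a ranking by Lemma 5. Because $D$ is positive, this ranking almost surely outputs only outcomes of the final $h$. These are outcomes of $f$, so the compiler is conservative. The number of calls is at most

$$N+nT\lceil T\log(2/\varepsilon)\rceil=O\big(\sqrt{N/\varepsilon}\;L^{18}\big).\qquad\square$$
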